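\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\usepackage[shortlabels]{enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\sr}{sr}

\title{The Size of Smooth Reformulations in Finite-Max Minimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximum of $N$ smooth convex subfunctions can be minimised by solving a saddle point problem whose dual variable ranges over the simplex $\Delta^N$. We ask whether a smaller dual set suffices when the objective may be any convex-concave function which reproduces the maximum and which, together with its dual gradient, is continuously differentiable. First, we show that a polyhedral dual set needs at least as many facets as the extension complexity of each subdifferential. Then, we show that no smaller simplex suffices for affine subfunctions in general position of which every two are active at a common point. Such instances exist in dimension three for every $N\geq4$, and Gaussian instances are of this kind with high probability in dimension at least $16\log N$. On these instances, approximating over a smaller simplex forces the second or third derivatives to grow at least as a power of the inverse error. Finally, we show that a nonlinear dependence on the dual variable can give exponential savings: for the support function of a simple polytope, the least size of the dual simplex is exactly the extension complexity of the polytope.
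\end{abstract}

\section{Introduction}
Let $f_1,\dots,f_N\colon\R^n\to\R$ be convex functions with locally Lipschitz gradients, and write $I:=\{1,\dots,N\}$. This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}f(x),\quad\text{where } f(x):=\max_{i\in I}f_i(x).
\end{equation}

\paragraph{Saddle reformulations of \eqref{eq:problem}.}
Writing a nonsmooth function as the partial maximum of a smooth convex-concave one is the starting point of the methods of Nesterov~\cite{Nesterov} and Nemirovski~\cite{Nemirovski}. For~\eqref{eq:problem}, Ras, Tam and Uteda~\cite{RTU} use the model
\begin{equation}\label{eq:standard}
\min_{x\in\R^n}\max_{y\in\Delta^N}\sum_{i\in I}y_if_i(x),
\end{equation}
where $\Delta^N\subset\R^N$ is the probability simplex. They point to two advantages: the objective is smooth, and the dual set is a simplex whatever the instance. The drawback is that there are $N$ dual coordinates. Their remedy is to identify the subfunctions which are active at a minimiser and to discard the others. Under their nondegeneracy and uniqueness assumptions, at most $n+1$ coordinates remain. They also observe that a sum of $n$ maxima of $r$ functions fits into~\eqref{eq:problem} only with $N=r^n$.

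Identification requires a good approximation of the solution. It is therefore natural to ask how far~\eqref{eq:standard} can be compressed without one. We look for representations
\begin{equation}\label{eq:general}
f(x)=\max_{y\in Y}\phi(x,y)\quad\forall x\in\R^n,
\end{equation}
in which $Y$ is compact and convex, $\phi$ is convex-concave, and both $\phi$ and $\nabla_y\phi$ are continuously differentiable. We call such a $\phi$ a \emph{smooth reformulation} of $f$ over $Y$. The differentiability requirement is met by~\eqref{eq:standard} and by every $C^2$ function. We denote by $\sr(f)$ the least $m$ for which one can take $Y=\Delta^m$, so that $\sr(f)\leq N$.

\paragraph{Extended formulations.}
When $f$ is the support function of a polytope $P$ and $\phi$ is bilinear, \eqref{eq:general} says that $Y$ projects onto $P$. The least number of facets of a polytope with this property is the \emph{extension complexity} $\xc(P)$. Yannakakis~\cite{Yannakakis} characterised it by nonnegative factorisations, and Gouveia, Parrilo and Thomas~\cite{GPT} extended his theorem to conic lifts. Exponential lower bounds are known, for instance for the perfect matching polytope~\cite{Rothvoss}.

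The work closest to ours is that of Kaibel and Walter~\cite{KW}, who require $Y$ to be a simple polytope. They show that this can increase the number of facets exponentially, with hypersimplices among their examples. All of these bounds concern linear projections. Juditsky and Nemirovski~\cite{JN} give a calculus of conic representations for nonlinear convex-concave functions, but we know of no earlier lower bounds of this kind for~\eqref{eq:general} with an arbitrary nonlinear $\phi$.

\paragraph{Our Contributions.}
We prove the following results, in all of which $\phi$ may be nonlinear in both variables.
\begin{enumerate}[(i)]
\item For every $f$ as in~\eqref{eq:problem} and every smooth reformulation over $Y$, each subdifferential of $f$ is an affine image of an affine section of $Y$ (Theorem~\ref{thm:section}). Hence lower bounds on extension complexity apply to nonlinear reformulations without loss.

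\item Suppose the subfunctions are affine and irredundant, their gradients are not collinear, and every two-dimensional subdifferential is a triangle. If every two subfunctions are active at a common point, then $\sr(f)=N$, so that~\eqref{eq:standard} is optimal (Theorem~\ref{thm:lower}). More generally, $N$ constraints are needed for any dual set given by smooth convex inequalities with linearly independent active gradients. This occurs in $\R^3$ for instances which identification reduces to four subfunctions.

\item If moreover all subdifferentials are simplices, then this bound is stable. On a large ball, a convex-concave function over a smaller simplex, with second and third derivatives bounded by $K\geq1$, has error at least $cK^{-p}$. Here $c,p>0$ depend on the instance and the ball (Theorem~\ref{thm:approx}).

\item If $f$ is the support function of a simple polytope $P$ of positive dimension, then $\sr(f)=\xc(P)$, and this size is attained by a $C^\infty$ function (Theorem~\ref{thm:simple}). An objective which is affine in $y$ needs one coordinate for each vertex of $P$. For the permutahedron, the two sizes are $\Theta(n\log n)$ and $n!$.
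\end{enumerate}
These are statements about which reformulations exist. They are not bounds on iteration counts, and the function in (iv) is defined through an auxiliary minimisation.

Section~\ref{sec:prelim} collects background on polytopes and multipliers. Section~\ref{sec:reform} studies the maximisers in~\eqref{eq:general} and proves (i). Results (ii) and (iii) are proved in Section~\ref{sec:lower}, and (iv) in Section~\ref{sec:simple}. Section~\ref{sec:examples} gives examples.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation \& Definitions.}
We write $e$ for the vector of ones and $e_k$ for the $k$th unit vector, so $\Delta^m=\{y\in\R^m_+:\langle e,y\rangle=1\}$. The \emph{active set} at $x$ is $I(x):=\{i\in I:f_i(x)=f(x)\}$, and the \emph{cell} of $i$ is $C_i:=\{x:i\in I(x)\}$. We use Danskin's formula in the following form. It gives, in particular, $\partial f(x)=\conv\{\nabla f_i(x):i\in I(x)\}$.

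\begin{lemma}[{\cite[Theorem 10.31]{RW}}]\label{lem:danskin}
Suppose \eqref{eq:general} holds with $Y$ compact, $\phi$ and $\nabla_x\phi$ continuous, and $\phi(\cdot,y)$ convex for each $y\in Y$. Then
$$\partial f(x)=\conv\{\nabla_x\phi(x,y):y\in Y(x)\},\quad\text{where } Y(x):=\{y\in Y:\phi(x,y)=f(x)\}.$$
\end{lemma}

\paragraph{Polytopes.}
The \emph{support function} of a polytope $P$ is $\sigma_P(x):=\max_{p\in P}\langle p,x\rangle$. It has the form~\eqref{eq:problem} with one linear subfunction per vertex, and $\partial\sigma_P(0)=P$. A polytope is \emph{simple} if, within its affine hull, the normals of the facets through any one point are linearly independent.

\begin{theorem}[Yannakakis~\cite{Yannakakis}]\label{thm:yannakakis}
Let $P=\{p\in\R^n:Ap\leq b\}$ be a polytope of dimension $n\geq1$, with one inequality per facet and with vertices $\alpha_1,\dots,\alpha_N$. Then $\xc(P)$ is the least $m$ for which there are a nonnegative matrix $T$ with $m$ columns and vectors $y^i\in\R^m_+$ such that $Ty^i=b-A\alpha_i$ for all $i$.
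\end{theorem}

The next lemma is a form of the classical fact that polytopes with triangular two-dimensional faces are indecomposable under Minkowski addition~\cite{Shephard}.

\begin{lemma}\label{lem:rigid}
Let $P\subset\R^n$ be a polytope with vertices $\alpha_i$, all of whose two-dimensional faces are triangles. Suppose that $\ell\colon\R^n\to\R$ equals $\langle\gamma_i,\cdot\rangle$ on the normal cone of $P$ at $\alpha_i$, for each $i$. Then there are $c\in\R$ and $u\in\R^n$ with $\gamma_i=c\alpha_i+u$ for all $i$.
\end{lemma}
\begin{proof}
If $[\alpha_i,\alpha_j]$ is an edge, then the intersection of the two normal cones spans $(\alpha_i-\alpha_j)^\perp$. Hence $\gamma_i-\gamma_j=c_{ij}(\alpha_i-\alpha_j)$ for some $c_{ij}\in\R$. Summing around a triangular face shows that its three coefficients are equal. Any two edges are linked by a chain of edges in which consecutive members share a two-dimensional face, so all coefficients have a common value $c$. As the graph of $P$ is connected, $\gamma_i-c\alpha_i$ does not depend on $i$.
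\end{proof}

\paragraph{KKT Theory.}
We regard a dual set $Y$ as a subset of its affine hull, identified with $\R^d$, so that it has nonempty interior. We call $Y$ \emph{regular of size $m$} if it is compact and
$$Y=\{y\in\R^d:h_k(y)\leq0,\ k=1,\dots,m\},$$
where each $h_k\colon\R^d\to\R$ is convex and $C^1$, and the gradients of the tight constraints are linearly independent at every point of $Y$. A simple polytope with $m$ facets, such as $\Delta^m$ for $m\geq2$, is regular of size $m$. Euclidean balls are regular, and so are products of regular sets.

If $y$ maximises a $C^1$ function $g$ over a regular set, then there is a unique \emph{multiplier} $\lambda\in\R^m_+$ with
\begin{equation}\label{eq:kkt}
\nabla g(y)=\sum_k\lambda_k\nabla h_k(y),\qquad\lambda_kh_k(y)=0\quad\forall k.
\end{equation}
Moreover, the closed cone generated by $Y-y$ consists of the vectors $v$ such that $\langle\nabla h_k(y),v\rangle\leq0$ whenever $h_k(y)=0$. See~\cite[Chapter 6]{RW} for both facts.

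\section{Smooth Reformulations}\label{sec:reform}

In this section, we describe how the maximisers in~\eqref{eq:general} are related to the subdifferentials of $f$. The subfunctions need not be affine.

\begin{definition}\label{def:smooth}
Let $Y$ be nonempty, compact and convex. A \emph{smooth reformulation of $f$ over $Y$} is a function $\phi$ such that $\phi$ and $\nabla_y\phi$ are $C^1$ on a neighbourhood of $\R^n\times Y$, $\phi$ is convex-concave on $\R^n\times Y$, and~\eqref{eq:general} holds.
\end{definition}

The last assertion of the following lemma is Mangasarian's observation~\cite{Mangasarian} that the gradient of a convex programme is constant on its solution set.

\begin{lemma}\label{lem:structure}
Let $\phi$ be a smooth reformulation of $f$ over $Y$, and let $x\in\R^n$.
\begin{enumerate}[(a)]
\item There is an affine map $G_x\colon\aff Y(x)\to\R^n$ which agrees with $\nabla_x\phi(x,\cdot)$ on $Y(x)$, and $G_x(Y(x))=\partial f(x)$.
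\item If $y\in Y(x)$, $w\in\aff Y(x)$ and $v:=w-y$, then
$$\langle\nabla_y\phi(x,y),v\rangle=0,\quad\nabla^2_{yy}\phi(x,y)v=0,\quad\nabla_x\langle\nabla_y\phi(x,y),v\rangle=G_x(w)-G_x(y).$$
In particular, $\nabla_y\phi(x,\cdot)$ is constant on $Y(x)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set $Y(x)$ is convex. For $y\in Y(x)$ and $z\in\R^n$, we have
$$\langle\nabla_x\phi(x,y),z\rangle=\lim_{t\downarrow0}\frac{\phi(x+tz,y)-f(x)}{t},$$
which is a concave function of $y$. The same holds for $-z$, so the function is affine. The image $G_x(Y(x))$ is therefore convex, and it equals $\partial f(x)$ by Lemma~\ref{lem:danskin}.

(b) Let $L$ be the linear part of $G_x$, and fix a vector $v$ parallel to $\aff Y(x)$. First take $y$ in the relative interior of $Y(x)$. Then $\phi(x,y+sv)$ is constant for small $|s|$. This gives the first identity and $\langle\nabla^2_{yy}\phi(x,y)v,v\rangle=0$. The second identity follows because the Hessian is negative semidefinite on $Y$. Next, differentiate
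$$\phi(x',y+sv)-\phi(x',y)=\int_0^s\langle\nabla_y\phi(x',y+s'v),v\rangle\,ds'$$
with respect to $x'$ at $x$. The left side gives $sLv$. Dividing by $s$ and letting $s\to0$ yields $\nabla_x\langle\nabla_y\phi(x,y),v\rangle=Lv$. With $v$ fixed, all three identities extend to every $y\in Y(x)$ by continuity.
\end{proof}

Part (a) alone gives no bound on the number of facets of $Y$ beyond a dimension count, since the maximisers of a smooth concave function can form an arbitrary closed convex set. The next result replaces $Y(x)$ by a full section of $Y$.

\begin{theorem}\label{thm:section}
Let $f$ be as in~\eqref{eq:problem}, and let $\phi$ be a smooth reformulation of $f$ over $Y$. Then
$$\partial f(x)=G_x\bigl(Y\cap\aff Y(x)\bigr)\quad\forall x\in\R^n.$$
In particular, if $Y$ is a polytope, then it has at least $\xc(\partial f(x))$ facets for every $x$.
\end{theorem}
\begin{proof}
The inclusion $(\subseteq)$ follows from Lemma~\ref{lem:structure}(a). Suppose that $w\in Y\cap\aff Y(x)$ and $G_x(w)\notin\partial f(x)$. By separation, there is $z\in\R^n$ with
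$$b:=\langle G_x(w),z\rangle-f'(x;z)>0.$$
Choose $y\in Y(x)$ with $\langle G_x(y),z\rangle=f'(x;z)$, and put $v:=w-y$. Since $\nabla_y\phi$ is $C^1$, Lemma~\ref{lem:structure}(b) gives
$$\langle\nabla_y\phi(x+tz,y+sv),v\rangle=bt+o(t+s)\quad\text{as } s,t\downarrow0.$$
Fix $M>0$. For small $t>0$ we have $y+Mtv\in Y$. Integrating over $s\in[0,Mt]$ and using the convexity of $\phi(\cdot,y)$, we obtain
\begin{align*}
f(x+tz)\geq\phi(x+tz,y+Mtv)&=\phi(x+tz,y)+Mbt^2+o(t^2)\\
&\geq f(x)+tf'(x;z)+Mbt^2+o(t^2).
\end{align*}
On the other hand, $I(x+tz)\subseteq I(x)$ for small $t$, and each $\nabla f_i$ is locally Lipschitz. Hence $f(x+tz)\leq f(x)+tf'(x;z)+Ct^2$ for small $t>0$, with $C$ independent of $M$. Taking $M>C/b$ gives a contradiction. The last assertion holds because a section of a polytope has no more facets than the polytope.
\end{proof}

\begin{remark}\label{rem:lipschitz}
Our lower bounds fail if Definition~\ref{def:smooth} asks only for a Lipschitz gradient. Let $f$ be Lipschitz, and let $Y\subset\R^n$ be a simplex containing all of its subgradients. Consider the augmented Lagrangian (see~\cite{Rockafellar})
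$$\phi(x,y):=\min_u\Bigl\{f(u)+\langle y,x-u\rangle+\tfrac12\|x-u\|^2\Bigr\}.$$
It is convex-concave, it is at most $f(x)$, and it equals $f(x)$ when $y\in\partial f(x)$. It is also the Moreau envelope of $f$ at $x+y$ minus $\frac12\|y\|^2$, so its gradient is Lipschitz. Thus $n+1$ dual coordinates suffice in this larger class, although evaluating $\nabla\phi$ amounts to evaluating the proximal operator of $f$.
\end{remark}

\section{Lower Bounds for Affine Subfunctions}\label{sec:lower}

In this section, we show that a simplex may have to be much larger than Theorem~\ref{thm:section} requires. We work with the following conditions.

\begin{assumption}
Let $f_i=\langle\alpha_i,\cdot\rangle+\beta_i$ for $i\in I$, and put $P:=\conv\{\alpha_i:i\in I\}$.
\begin{enumerate}[label=A.\arabic*]
\item\label{A1} The $f_i$ are distinct, every cell $C_i$ has nonempty interior, and $\dim P\geq2$.
\item\label{A2} Every two-dimensional subdifferential $\partial f(x)$ is a triangle.
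\item\label{A3} Every subdifferential $\partial f(x)$ is a simplex.
\end{enumerate}
\end{assumption}

The first two parts of~\ref{A1} can always be arranged by deleting redundant subfunctions. Condition~\ref{A3} is what we mean by \emph{general position}, and it implies~\ref{A2}.

Under~\ref{A1}, the $\alpha_i$ are distinct, and the vertices of $\partial f(x)$ are exactly the $\alpha_i$ with $i\in I(x)$. Indeed, the normal cone of $\partial f(x)$ at such an $\alpha_i$ is the cone of feasible directions of $C_i$ at $x$, which has nonempty interior. The sets $\partial f(x)$ form a polytopal subdivision of $P$, namely the one induced by the heights $-\beta_i$ (see~\cite[Chapter 2]{DRS}). We use three standard consequences:
\begin{itemize}
\item every nonempty face of a subdifferential is a subdifferential;
\item every subdifferential is a face of a \emph{maximal} one, that is, one of dimension $\dim P$;
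\item any two maximal subdifferentials are linked by a chain of maximal ones in which consecutive members share a facet, and hence at least two vertices.
\end{itemize}
We say that distinct indices $i,j$ \emph{touch} if $C_i\cap C_j\neq\emptyset$. Let $\chi(f)$ be the least number of classes into which $I$ can be divided so that no two indices in a class touch.

\subsection{Exact Reformulations}

\begin{theorem}\label{thm:lower}
Suppose \ref{A1} and \ref{A2} hold. If $f$ has a smooth reformulation over a regular set of size $m$, then $m\geq\chi(f)$. In particular, if every two indices touch, then $\sr(f)=N$.
\end{theorem}

When $Y$ is a simplex and $\phi$ is affine in $y$, the bound is elementary and does not need~\ref{A2}, because a differentiable function cannot agree with $f$ on two cells which touch. For nonlinear $\phi$, it is false without~\ref{A2} (Example~\ref{ex:sums}).

The proof shows that each constraint of $Y$ determines a set of indices with a closure property, and that the proper sets among these cover $I$. This pattern follows Kaibel and Walter~\cite{KW}. Their sets come from the face lattice of a projection. There is no such projection here, and we use the multipliers of the inner maximisation instead. Throughout this subsection, \ref{A1} and~\ref{A2} hold and $\phi$ is a smooth reformulation over a regular set $Y$ with constraints $h_1,\dots,h_m$.

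\begin{lemma}\label{lem:multipliers}
The following assertions hold.
\begin{enumerate}[(a)]
\item For each $i\in I$ there is $y^i\in Y$ such that $y^i\in Y(x)$ and $\nabla_x\phi(x,y^i)=\alpha_i$ for all $x\in C_i$.
\item The multiplier $\lambda(x)\in\R^m_+$ of $\phi(x,\cdot)$ at $y\in Y(x)$ does not depend on the choice of $y$.
\item On each cell $C_i$, the function $\lambda_k$ is concave and agrees with a $C^1$ function $\lambda_k^i\colon\R^n\to\R$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Take $x^i$ in the interior of $C_i$, and $y^i\in Y(x^i)$. Lemma~\ref{lem:danskin} gives $\nabla_x\phi(x^i,y^i)=\alpha_i$, so $f_i\leq\phi(\cdot,y^i)\leq f$ by convexity. Thus the nonnegative function $\phi(\cdot,y^i)-f_i$ vanishes on $C_i$, and so does its gradient.

(b) Let $y,y'\in Y(x)$, and let $\lambda$ be the multiplier at $y$. By Lemma~\ref{lem:structure}(b), \eqref{eq:kkt} and convexity,
$$0=\sum_k\lambda_k\langle\nabla h_k(y),y'-y\rangle\leq\sum_k\lambda_kh_k(y')\leq0,$$
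and both inequalities hold term by term. If $\lambda_k>0$, it follows that
$$h_k(y')=0=h_k(y)+\langle\nabla h_k(y),y'-y\rangle.$$
The affine minorant of $h_k$ at $y$ is then exact at $y'$, so $\nabla h_k(y')=\nabla h_k(y)$. Since also $\nabla_y\phi(x,y')=\nabla_y\phi(x,y)$, the vector $\lambda$ satisfies~\eqref{eq:kkt} at $y'$.

(c) If $h_k(y^i)<0$, take $\lambda^i_k:=0$. Otherwise, use regularity to choose $v$ with $\langle\nabla h_k(y^i),v\rangle=-1$ and $\langle\nabla h_l(y^i),v\rangle=0$ for every other tight constraint $l$. By~\eqref{eq:kkt}, the $C^1$ function $\lambda^i_k(x):=-\langle\nabla_y\phi(x,y^i),v\rangle$ agrees with $\lambda_k$ on $C_i$. For $y\in Y$ and $x\in C_i$, part (a) gives
$$-\langle\nabla_y\phi(x,y^i),y-y^i\rangle=\lim_{t\downarrow0}\frac{f_i(x)-\phi(x,y^i+t(y-y^i))}{t}.$$
This is concave in $x$ because $f_i$ is affine. As $v$ lies in the closed cone generated by $Y-y^i$, the function $\lambda_k^i$ is concave on $C_i$ too.
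\end{proof}

For $k=1,\dots,m$, we now define
$$Z_k:=\{i\in I:\lambda_k(x)=0\text{ for all }x\in C_i\}.$$
If $x\in C_i$ and $\lambda_k(x)=0$, then
\begin{equation}\label{eq:zero}
i\in Z_k\iff\nabla\lambda^i_k(x)=0.
\end{equation}
The forward implication holds because $C_i$ is the closure of its interior. The reverse one holds because $\lambda_k$ is concave and nonnegative on $C_i$.

\begin{lemma}\label{lem:closure}
If $Z_k$ contains two indices which touch, then $Z_k=I$.
\end{lemma}
\begin{proof}
Suppose that $Z_k$ contains two elements of $I(x)$, so that $\lambda_k(x)=0$. For $i\in I(x)$, the directional derivative $\lambda_k'(x;\cdot)$ equals $\langle\nabla\lambda_k^i(x),\cdot\rangle$ on the normal cone of $\partial f(x)$ at $\alpha_i$. By~\ref{A2} and Lemma~\ref{lem:rigid}, there are $c$ and $u$ with
$$\nabla\lambda^i_k(x)=c\alpha_i+u\quad\forall i\in I(x).$$
Two of these gradients vanish, so $c=0$ and $u=0$. Hence $I(x)\subseteq Z_k$ by~\eqref{eq:zero}.

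Two indices which touch give two vertices of a maximal subdifferential. Applying the previous paragraph along chains of maximal subdifferentials shows that $Z_k=I$.
\end{proof}

\begin{lemma}\label{lem:cover}
For each $j\in I$ there is $k$ with $j\in Z_k$ and $Z_k\neq I$.
\end{lemma}
\begin{proof}
Since $\dim P\geq2$, the point $\alpha_j$ is a vertex of a two-dimensional subdifferential $\partial f(x_0)$. By~\ref{A2}, we have $I(x_0)=\{j,a,b\}$ with $\alpha_j,\alpha_a,\alpha_b$ affinely independent. Any two of the three cells meet in an $(n-1)$-dimensional convex set which contains $x_0$ and is normal to the difference of their gradients.

For $x\in C_a$, \eqref{eq:kkt} gives
$$\langle\nabla_y\phi(x,y^a),y^j-y^a\rangle=\sum_k\lambda_k(x)\langle\nabla h_k(y^a),y^j-y^a\rangle.$$
By Lemma~\ref{lem:structure}(b), the left side has gradient $\alpha_j-\alpha_a\neq0$ at $x_0$, so it does not vanish identically on $C_a$. Hence there is $k$ with $a\notin Z_k$ and $\langle\nabla h_k(y^a),y^j-y^a\rangle\neq0$. Since $a\notin Z_k$, we have $h_k(y^a)=0\geq h_k(y^j)$, so this inner product is negative. Convexity then gives
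\begin{equation}\label{eq:slack}
h_k(\bar y)<0,\quad\text{where }\bar y:=\tfrac12(y^a+y^j).
\end{equation}
For $x\in C_a\cap C_j$ we have $\bar y\in Y(x)$. Thus $\lambda_k=0$ on $C_a\cap C_j$, by Lemma~\ref{lem:multipliers}(b).

Suppose that $j\notin Z_k$. By~\eqref{eq:zero}, both $\nabla\lambda^a_k(x_0)$ and $\nabla\lambda_k^j(x_0)$ are nonzero multiples of $\alpha_a-\alpha_j$. This vector is normal to neither $C_a\cap C_b$ nor $C_j\cap C_b$, so $\lambda_k$ is positive somewhere on each of these two sets. By complementarity, $h_k$ vanishes on the segments $[y^b,y^a]$ and $[y^b,y^j]$. Hence $\nabla h_k(y^b)$ is orthogonal to both $y^a-y^b$ and $y^j-y^b$, and
$$h_k(\bar y)\geq h_k(y^b)+\langle\nabla h_k(y^b),\bar y-y^b\rangle=0.$$
This contradicts~\eqref{eq:slack}. Therefore $j\in Z_k$, while $a\notin Z_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:cover}, the sets $Z_k$ other than $I$ cover $I$. By Lemma~\ref{lem:closure}, none of them contains two indices which touch. Hence $m\geq\chi(f)$. Since $f$ is not differentiable, it has no smooth reformulation over $\Delta^1$. It follows that $\chi(f)\leq\sr(f)\leq N$, which proves the last assertion.
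\end{proof}

\subsection{Approximate Reformulations}

We now allow an error in~\eqref{eq:general}. No lower bound on $m$ alone is then possible, since $\delta\log\sum_i\exp(f_i/\delta)$ is within $\delta\log N$ of $f$ and needs no dual variable. Its second and third derivatives are $O(\delta^{-2})$ as $\delta\downarrow0$. The next theorem shows that some polynomial growth of this kind is unavoidable whenever $m<\chi(f)$.

For each active set $J$, fix a point $x^J$ with $I(x^J)=J$. Let $X$ be a closed ball which contains these finitely many points in its interior.

\begin{theorem}\label{thm:approx}
Suppose \ref{A1} and \ref{A3} hold. There are $c,p>0$, depending only on $f$ and $X$, with the following property. Let $m<\chi(f)$ and $K\geq1$. Let $\phi$ be $C^3$ near $X\times\Delta^m$, and suppose that on $X\times\Delta^m$ it is convex-concave and its partial derivatives of orders two and three are bounded by $K$. Then
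$$\max_{x\in X}\Bigl|f(x)-\max_{y\in\Delta^m}\phi(x,y)\Bigr|\geq cK^{-p}.$$
\end{theorem}
\begin{proof}
We may assume that the left side is at most $1$. Let $\varepsilon\in(0,1]$ be any upper bound for it. Constants below depend only on $f$ and $X$; note that $m<N$. We write $u\approx v$ if $\|u-v\|\leq CK^\gamma\varepsilon^\tau$ for some constants $C,\gamma,\tau>0$. It suffices to prove that $1\approx0$.

The relation $u\approx0$ is preserved by boundedly many additions, square roots and multiplications by $K$. We also have the following rule, for a constant $r>0$:
\begin{equation}\label{eq:rule}
q\approx0\text{ and }\|q''\|\leq CK\text{ on }[0,r]\implies q'(0)\approx0.
\end{equation}
Indeed, $\|q'(0)\|\leq2t^{-1}\sup\|q\|+CKt$ for $0<t\leq r$, and we may take $t=r\varepsilon^{\tau/2}$.

By~\ref{A3}, every nonempty subset of an active set is an active set. Put $D_i:=C_i\cap X$, let $y^i$ maximise $\phi(x^{\{i\}},\cdot)$ over $\Delta^m$, and define
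$$\mu^i_k(x):=\langle\nabla_y\phi(x,y^i),y^i-e_k\rangle.$$
The first and second derivatives of $\mu^i_k$ are bounded by $CK$ on $X$.

\emph{Step 1: on $D_i$, we have $\mu^i_k\approx\ell^i_k$ for a nonnegative concave function $\ell_k^i$.} The convex function $\phi(\cdot,y^i)-f_i$ is at least $-\varepsilon$ at $x^{\{i\}}$, and at most $\varepsilon$ on a fixed ball around that point. Convexity along lines through $x^{\{i\}}$ therefore gives
\begin{equation}\label{eq:minorant}
\phi(\cdot,y^i)\geq f_i-C\varepsilon\quad\text{on }X.
\end{equation}
Thus $|\phi(\cdot,y^i)-f_i|\leq C\varepsilon$ on $D_i$. With $t=\sqrt\varepsilon$, Taylor's formula shows that we may take
$$\ell^i_k(x):=\frac{f_i(x)+\varepsilon-\phi(x,y^i+t(e_k-y^i))}{t}.$$

\emph{Step 2: on $D_i\cap D_j$, we have $\mu^i_k\approx\mu^j_k$.} Fix $x\in D_i\cap D_j$, and put $v:=y^j-y^i$ and $y(s):=y^i+sv$. By~\eqref{eq:minorant} and concavity, $\phi(x,y(s))\approx f(x)$ on $[0,1]$. Rule~\eqref{eq:rule}, applied at both endpoints, gives
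$$\langle\nabla_y\phi(x,y^i),v\rangle\approx0,\qquad\langle\nabla_y\phi(x,y^j),v\rangle\approx0.$$
Hence $H:=-\int_0^1\nabla^2_{yy}\phi(x,y(s))\,ds$ satisfies $\langle Hv,v\rangle\approx0$. The form $H$ is positive semidefinite on $e^\perp$ and bounded by $CK$, so the Cauchy--Schwarz inequality gives $\langle Hv,y^i-e_k\rangle\approx0$. The claim follows from the identity
$$\mu^i_k(x)-\mu^j_k(x)=\langle Hv,y^i-e_k\rangle-\langle\nabla_y\phi(x,y^j),v\rangle.$$

\emph{Step 3: if $\mu^i_k\approx0$ on $D_i$ for two indices $i$ which touch, then this holds for all $i\in I$.} Suppose it holds for $a$ and $b$, and let $\{a,b,i\}$ be an active set of size three. Put $x_0:=x^{\{a,b,i\}}$. By Step 2, $\mu^i_k\approx0$ on $D_i\cap D_a$ and on $D_i\cap D_b$. These two sets contain fixed segments starting at $x_0$ whose directions span $\R^n$. Rule~\eqref{eq:rule} therefore gives $\nabla\mu^i_k(x_0)\approx0$. For $x\in D_i$ and $t\in(0,1]$, Step 1 and Taylor's formula now yield
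$$0\leq t\,\ell^i_k(x)\leq\ell^i_k(x_0+t(x-x_0))\leq CK^\gamma\varepsilon^\tau+CKt^2.$$
Taking $t=\varepsilon^{\tau/2}$ shows that $\mu^i_k\approx0$ on $D_i$. Following chains of maximal subdifferentials, we reach every index after at most $N$ applications of this argument.

\emph{Step 4: assigning a coordinate to each index.} Given $j\in I$, choose $i$ which touches $j$, put $x_0:=x^{\{i,j\}}$, and let $y(s)$ be as in Step 2. By~\eqref{eq:minorant} and concavity, the function
$$\phi(\cdot,y(s))-(1-s)f_i-sf_j$$
is at least $-C\varepsilon$ on $X$. It is at most $\varepsilon$ at $x_0$, and its Hessian is bounded by $CK$. Taylor's formula with a step of order $\sqrt\varepsilon$ then gives
$$\nabla_x\phi(x_0,y(s))\approx(1-s)\alpha_i+s\alpha_j\quad\forall s\in[0,1].$$
Applying~\eqref{eq:rule} in the variable $s$, we obtain
$$\sum_ky^j_k\nabla\mu^i_k(x_0)\approx\alpha_i-\alpha_j.$$
If the two sides differ by at least $\frac12\|\alpha_i-\alpha_j\|$, then $1\approx0$ and we are done. Otherwise, there are $k=k(j)$ and a constant $c_0>0$ with
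\begin{equation}\label{eq:large}
y^j_k\,\|\nabla\mu^i_k(x_0)\|\geq c_0.
\end{equation}
In particular, $y^j_k\geq c_0/(CK)$. Now $\sum_ly^j_l\mu^j_l$ vanishes identically, so $\sum_ly^j_l\ell^j_l\approx0$ on $D_j$. All terms of this sum are nonnegative. Hence $\mu^j_k\approx0$ on $D_j$.

Since $m<\chi(f)$, there are indices $j,j'$ which touch and satisfy $k(j)=k(j')=:k$. Let $i$ and $x_0$ be those chosen for $j$ in Step 4. By Step 3, $\mu^i_k\approx0$ on $D_i$. As $D_i$ has nonempty interior, \eqref{eq:rule} gives $\nabla\mu^i_k(x_0)\approx0$. Together with~\eqref{eq:large}, this shows that $1\approx0$.
\end{proof}

\section{Optimal Reformulations for Simple Polytopes}\label{sec:simple}

In this section, we show that the bound of Theorem~\ref{thm:section} is attained over a simplex when $f$ is the support function of a simple polytope.

A smallest extension of $P$ is a section of a simplex, so the task is to remove the equality constraints which define that section. A quadratic penalty alone is not exact, and a penalty given by the distance is not smooth. We combine a quadratic penalty with a transformation of the dual linear programme, in the spirit of nonlinear rescaling~\cite{PT}. Only $P$ has to be simple; its smallest extension may be degenerate.

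\begin{theorem}\label{thm:simple}
Let $P$ be a simple polytope with $N\geq2$ vertices. Then
$$\sr(\sigma_P)=\xc(P),$$
and this size is attained by a $C^\infty$ function. In contrast, a smooth reformulation of $\sigma_P$ over $\Delta^m$ which is affine in $y$ has $m\geq N$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:section} at $x=0$ gives $\sr(\sigma_P)\geq\xc(P)$. If $\phi$ is affine in $y$, then $Y(0)$ is a face of $\Delta^m$. By Lemma~\ref{lem:structure}(a), $P$ is an affine image of this face, so $m\geq N$.

It remains to construct $\phi$ for $m=\xc(P)$. Translating $P$ adds a linear function to $\sigma_P$, and $\sigma_P(x)$ depends only on the projection of $x$ onto the span of $P$. We may therefore assume that $P=\{p\in\R^n:Ap\leq e\}$ has the origin in its interior, where the rows $a_1,\dots,a_R$ of $A$ correspond to the facets. Let $\alpha_1,\dots,\alpha_N$ be the vertices.

\emph{Step 1: the weights.} Take $T$ and $y^1,\dots,y^N$ from Theorem~\ref{thm:yannakakis}. By minimality of $m$, no column of $T$ is zero. Since $P$ is bounded, there is $w\in\R^R_{++}$ with $A^\top w=0$ and $\langle e,w\rangle=1$. Rescale the columns of $T$, and inversely the coordinates of the $y^i$, so that $T^\top w=e$. Then $\langle e,y^i\rangle=\langle w,e-A\alpha_i\rangle=1$, so $y^i\in\Delta^m$. Define
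$$q(y):=\dist\bigl(Ty,\{e-Ap:p\in\R^n\}\bigr)^2,\qquad t(y):=Ty+q(y)e.$$
The function $q$ is a convex quadratic, and $t(y)\geq0$ on $\Delta^m$. Moreover, for each $y\in\Delta^m$,
\begin{equation}\label{eq:independent}
\text{the vectors $a_r$ with $t_r(y)=0$ are linearly independent.}
\end{equation}
Indeed, if some $t_r(y)$ vanishes, then $q(y)=0$. In that case $t(y)=e-Ap\geq0$ for some $p$, which must lie in $P$. The vectors in question are the normals of the facets through $p$, and $P$ is simple.

\emph{Step 2: the function $\phi$.} Let $\bar t:=\max\{t_r(y):y\in\Delta^m,\ 1\leq r\leq R\}$ and
$$\psi(s):=\frac\pi2-2\arctan(s+1).$$
Then $\psi$ is decreasing, $\psi(0)=0$, $\psi'(0)=-1$, $|\psi|\leq5$ and $|\psi''|\leq2$. Also, $\psi''>0$ on $(-1,\infty)$. Choose a convex $C^\infty$ function $g\colon\R\to\R$ with $g=0$ on $[0,\infty)$ and $g''\geq2\bar t+1$ on $(-\infty,-1]$. It follows that
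\begin{equation}\label{eq:convex}
g''+\theta\psi''>0\text{ on }\R\quad\forall\theta\in(0,\bar t\,].
\end{equation}
We define
\begin{align*}
\Phi(\xi,y)&:=\sum_{r=1}^R\bigl(\xi_r+g(\xi_r)+t_r(y)\psi(\xi_r)\bigr)-5Rq(y),\\
\phi(x,y)&:=\min\{\Phi(\xi,y):\xi\in\R^R,\ A^\top\xi=x\}.
\end{align*}
The minimum is attained because $A^\top$ is surjective, $\psi$ is bounded, and $s+g(s)\to+\infty$ as $|s|\to\infty$.

\emph{Step 3: $\phi$ is convex-concave.} For $y\in\Delta^m$, the function $\Phi(\cdot,y)$ is convex by~\eqref{eq:convex} and the convexity of $g$. Hence $\phi(\cdot,y)$ is convex. For fixed $\xi$, the function $\Phi(\xi,\cdot)$ is the sum of an affine function and $\bigl(\sum_r\psi(\xi_r)-5R\bigr)q$. The coefficient of $q$ is nonpositive, so $\phi(x,\cdot)$ is a minimum of concave functions.

\emph{Step 4: $\phi$ reproduces $\sigma_P$.} Linear programming duality gives
$$\sigma_P(x)=\min\{\langle e,\xi\rangle:\xi\geq0,\ A^\top\xi=x\}.$$
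For $\xi\geq0$ and $y\in\Delta^m$, we have $\Phi(\xi,y)\leq\langle e,\xi\rangle$. Thus $\phi(x,y)\leq\sigma_P(x)$. Conversely, for $\theta\in[0,\bar t\,]$ the convex function $g+\theta\psi$ lies above its tangent $s\mapsto-\theta s$ at the origin. Since $q(y^i)=0$ and $t(y^i)=e-A\alpha_i$, this gives
$$\Phi(\xi,y^i)\geq\langle e-t(y^i),\xi\rangle=\langle\alpha_i,A^\top\xi\rangle.$$
Hence $\phi(x,y^i)\geq\langle\alpha_i,x\rangle$ for every $i$, and~\eqref{eq:general} follows.

\emph{Step 5: $\phi$ is smooth.} Let $y\in\Delta^m$. The Hessian $\nabla^2_{\xi\xi}\Phi(\xi,y)$ is diagonal and nonnegative, and by~\eqref{eq:convex} its $r$th entry is positive whenever $t_r(y)>0$. By~\eqref{eq:independent}, no nonzero vector in $\ker A^\top$ is supported on $\{r:t_r(y)=0\}$. The Hessian is therefore positive definite on $\ker A^\top$.

Write $\xi=Bx+\eta$, where $B$ is a right inverse of $A^\top$ and $\eta\in\ker A^\top$. Near each point of $\R^n\times\Delta^m$, the implicit function theorem gives a $C^\infty$ solution $\eta(x,y)$ of the stationarity equation in $\eta$. By convexity, this solution is the minimiser whenever $y\in\Delta^m$. Thus the restriction of $\phi$ to $\R^n\times\Delta^m$ locally has a $C^\infty$ extension, and a partition of unity joins these into one extension to a neighbourhood.
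\end{proof}

The construction also applies to nonlinear subfunctions with a composite structure.

\begin{corollary}\label{cor:composite}
Let $P\subset\R^l_+$ be a simple polytope of positive dimension, and let $F\colon\R^n\to\R^l$ have convex components with locally Lipschitz gradients. Then $\sr(\sigma_P\circ F)\leq\xc(P)$.
\end{corollary}
\begin{proof}
Take $\phi$ from Theorem~\ref{thm:simple}. Since $\phi(\cdot,y)$ is convex and at most $\sigma_P$, all of its gradients lie in $P\subset\R^l_+$. It is therefore nondecreasing in each coordinate, and $\phi(F(x),y)$ is convex in $x$. The other requirements of Definition~\ref{def:smooth} are immediate.
\end{proof}

\section{Examples}\label{sec:examples}

In this section, we apply the preceding results to several families of functions. Some of them also show that hypotheses of Theorem~\ref{thm:lower} cannot be removed.

\subsection{Piecewise Linear}

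Our first example is the classical construction of a neighbourly polytope from the moment curve.

\begin{example}\label{ex:cyclic}
Let $n=3$, $N\geq4$ and $f_i(x)=ix_1+i^2x_2+i^3x_3-i^4$. The indices in $I(x)$ are roots of a monic quartic, so there are at most four of them. Their gradients are affinely independent by Vandermonde's determinant. Given $i$ and $j$, possibly equal, comparing coefficients yields $x\in\R^3$ and $c\in\R$ with
$$f_l(x)=c-(l-i)^2(l-j)^2\quad\forall l\in I.$$
Then $I(x)=\{i,j\}$. Hence \ref{A1} and~\ref{A3} hold, every two indices touch, and $\sr(f)=N$.

Now choose $x^*$ with $\dim\partial f(x^*)=3$, take $u$ in the interior of $\partial f(x^*)$, and subtract $\langle u,\cdot\rangle$ from every subfunction. This does not change $\sr(f)$. The point $x^*$ becomes the unique minimiser, it is nondegenerate, and its multiplier in~\eqref{eq:standard} is unique. Thus \cite[Assumption 4.1]{RTU} holds. Identification reduces this instance to four dual coordinates, whereas no smooth reformulation reduces it to $N-1$.

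Regularity of $Y$ is essential here. Up to the linear term, $f(x)$ is the support function of $\conv\{(i,i^2,i^3,i^4):i\in I\}$ evaluated at $(x,-1)$. This polytope has an extension with $O(\log^2N)$ facets~\cite{BFMP}, which gives a biaffine reformulation over a polytope of that size.
\end{example}

The same lower bound holds for the random model of~\cite[Section 5.1]{RTU} once the dimension is a sufficiently large multiple of $\log N$.

\begin{corollary}\label{cor:gaussian}
Let $n\geq2$ and $N\geq3$, and let the $(\alpha_i,\beta_i)\in\R^{n+1}$ be independent standard Gaussian vectors. With probability at least $1-N^3(2/3)^{(n-1)/2}$, conditions \ref{A1} and~\ref{A3} hold and $\sr(f)=\chi(f)=N$. This probability tends to one as $N\to\infty$ if $n\geq16\log N$.
\end{corollary}
\begin{proof}
Almost surely, at most $n+1$ subfunctions are active at any point, and their gradients are affinely independent. Then~\ref{A3} holds, $\dim P\geq2$, and every nonempty cell has nonempty interior. It therefore suffices to show that every two indices touch with the stated probability.

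Fix $i\neq j$, and let $z$ be the projection of $\frac12(\alpha_i+\alpha_j)$ onto $(\alpha_i-\alpha_j)^\perp$. Then $\langle\alpha_i,z\rangle=\langle\alpha_j,z\rangle=\|z\|^2$. The sum and the difference of $\alpha_i$ and $\alpha_j$ are independent, so $2\|z\|^2$ is chi-squared with $n-1$ degrees of freedom. For $l\neq i,j$, the Gaussian tail bound gives
$$\mathbb P\bigl(\langle\alpha_l,z\rangle\geq\|z\|^2\bigr)\leq\mathbb E\exp(-\|z\|^2/2)=(2/3)^{(n-1)/2}.$$
If none of these events occurs, choose $x$ with $f_i(x)=f_j(x)$. Then $I(x+tz)=\{i,j\}$ for large $t$. A union bound over $i,j,l$ and Theorem~\ref{thm:lower} complete the proof.
\end{proof}

\subsection{Structured Functions}

\begin{example}[Sums of maxima]\label{ex:sums}
For $r\geq2$, the polytope $(\Delta^r)^n$ is simple and has $rn$ facets. By Corollary~\ref{cor:composite}, a sum of $n$ maxima of $r$ smooth convex functions has a smooth reformulation over a single simplex with at most $rn$ coordinates, in place of $r^n$. Since the $n$-cube has extension complexity $2n$~\cite{FKPT}, Theorem~\ref{thm:simple} also gives $\sr(\|\cdot\|_1)=2n$. All $2^n$ cells of this norm meet at the origin, so~\ref{A2} cannot be dropped from Theorem~\ref{thm:lower}.
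\end{example}

\begin{example}[Order statistics]
Let $n\geq3$, and let $x_{(1)}\leq\dots\leq x_{(n)}$ be the sorted coordinates of $x$. The function $\sum_jjx_{(j)}$ has $n!$ subfunctions. It is the support function of the permutahedron, which is simple and has extension complexity $\Theta(n\log n)$~\cite{Goemans}. Hence its smallest dual simplex has $\Theta(n\log n)$ coordinates.

For $1\leq k<n$, the sum of the $k$ largest coordinates has only $\binom nk$ subfunctions. It is the support function of the hypersimplex $\{p\in[0,1]^n:\langle e,p\rangle=k\}$. Faces of a hypersimplex are hypersimplices, and the two-dimensional ones are triangles. By Theorem~\ref{thm:lower}, every regular dual set for this function has size at least $\binom nk$. For bilinear objectives over simple polytopes, this is the hypersimplex bound of Kaibel and Walter~\cite{KW}.
\end{example}

\begin{example}[Matchings]
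Let $f(x)$ be the largest weight of a perfect matching in the complete graph on $2l$ vertices with edge weights $x$. The polytope $\partial f(0)$ has extension complexity $2^{\Omega(l)}$~\cite{Rothvoss}. By Theorem~\ref{thm:section}, any polytope over which $f$ has a smooth reformulation has $2^{\Omega(l)}$ facets, whether or not it is simple. The same holds for the strongly convex function $f+\|\cdot\|^2$.
\end{example}

\section{Conclusion}

We have studied how far the saddle model~\eqref{eq:standard} can be compressed while $\phi$ and $\nabla_y\phi$ remain continuously differentiable. For affine subfunctions in general position whose cells pairwise touch, no smaller simplex suffices. On such instances, the reduction which~\cite{RTU} obtains by identification cannot come from a better choice of smooth reformulation. For support functions of simple polytopes, the optimal size is the extension complexity, which may be exponentially smaller than the number of subfunctions.

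Several questions remain open.
\begin{itemize}
\item \textbf{General Polytopes.} We have determined $\sr(\sigma_P)$ when $P$ is simple and when its two-dimensional faces are triangles. We do not have a formula which covers all polytopes.
\item \textbf{Degenerate Dual Sets.} For affine subfunctions in general position, Theorem~\ref{thm:section} gives a bound of at most $n+1$ facets. The least size of an arbitrary polyhedral dual set is not known to us in this case.
\item \textbf{The Approximation Exponent.} The exponent $p$ in Theorem~\ref{thm:approx} depends on the instance, through the length of the chains in Step 3. It would be useful to know whether an absolute constant suffices.
\end{itemize}

\end{document}
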